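\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Delay-Compensated Control of ARZ Traffic with One Broadcast Time Gap and One Speed Detector: Arbitrarily Long Delays, Minimal Settling Time, and Local Nonlinear Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a congested Aw-Rascle-Zhang (ARZ) model of mixed traffic, controlled through the delayed time gap of vehicles with adaptive cruise control (ACC). The existing compensator needs the whole state, a separate command at each position and a short, known delay, and its stability is proved for the linearized model. We show that one broadcast command and the outlet speed suffice, for every nominal delay $D>0$. Let $T$ be the round-trip time of the traffic waves. If the delay equals $D$ and no earlier commands are pending, an explicit linear controller with finite memory brings the linearized model to equilibrium in any prescribed time greater than $D+2T$. The same controller makes small solutions of the nonlinear model converge doubly exponentially, and a nonlinear controller brings them exactly to equilibrium in any such time. For both models, no causal stabilizing controller with this input and this sensor settles in less than $D+2T$. Smoother versions of the linear controller, which are slower only when $D$ is short, tolerate small unknown variations of the delay. These may be merely measurable in time and space for the linearized model, and need two bounded spatial derivatives for the nonlinear one.
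\end{abstract}

\begin{IEEEkeywords}
Input delay, Traffic flow, Output feedback, Finite-time stabilization, Quasilinear hyperbolic PDE, Adaptive cruise control (ACC)
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{top-and-go} waves on congested highways waste time and fuel. Connected vehicles with ACC offer a way to damp them, since a control center can change the time gap that these vehicles keep. In practice the center measures the traffic at few places, and its commands take effect after a lag that is only approximately known.

The ARZ model \cite{AR,Zhang} describes such waves by two hyperbolic PDEs. Its linearization is stabilized from the boundary in \cite{YK}. Bekiaris-Liberis and Delis \cite{BD} introduced a version for mixed manual and ACC traffic in which the time gap is an in-domain input. They proved that its linearization is unstable, stabilized it by state feedback, and proposed the nonlinear closed loop as a next problem.

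The closest work to ours is that of Qi, Mo and Krstic \cite{QMK}, who added an input delay $D$ to this model. Let $L$ be the length of the road and let $a$, $b$ be the downstream and upstream wave speeds ($c_1$, $c_4$ in their notation). Their Theorem 1 gives exponential $L^2$ stability of the linearized model under a distributed full-state feedback, provided that $D$ is constant, known, and satisfies
\begin{equation}\label{old}
(a+b)D<L .
\end{equation}
They examine the nonlinear model and delay mismatch by simulation, and leave delay-robustness and output feedback for future research.

Arbitrarily long delays at a boundary input can be compensated for linear parabolic \cite{Krstic} and hyperbolic systems \cite{WD,CXL}. Finite-time stability under long input and state delays is obtained for linear first-order integro-differential equations in \cite{ZQ1}. For in-domain inputs, the recent hyperbolic design \cite{ZQ2} still assumes that the delay is shorter than the transport time. Robustness to rapidly varying delays is proved in \cite{KK} for ODEs, and in \cite{LPS} for self-adjoint systems with delays that also vary in space. For hyperbolic systems, finite-time convergence can conflict with delay-robustness \cite{Auriol}. Without delay, boundary output feedback settles a linear $2\times2$ system in two round trips \cite{VKC}, and quasilinear systems are treated locally in \cite{CVKB,CN,Li}. Minimal control times are surveyed in \cite{HO}.

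Removing \eqref{old} alone, with full-state feedback on the linearized model, would be an application of the classical predictor \cite{MO}. We remove it while using a single scalar command and a single scalar measurement. With $T=L/a+L/b$, the results are as follows.
\begin{itemize}
\item An explicit linear controller stabilizes the linearized model in finite time, in the norm of \cite{QMK}, for every known constant delay. On the nonlinear model it gives local doubly exponential convergence.
\item With sufficiently smooth kernels, the controller tolerates unknown delay variations of small amplitude $\Delta$ and arbitrary speed, with a decay rate of order $\ln(1/\Delta)$ on the linearized model. Local exponential stability of the nonlinear model is also preserved if the delay has two bounded spatial derivatives.
\item For a known constant delay and no pending commands, the infimum of the settling times achievable with this input and sensor is $D+2T$. This holds for the linearized model and, locally, for the nonlinear model.
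\end{itemize}

The design rests on the observation that a spatially uniform time gap acts on this model like a boundary input at the inlet. The outlet speed then obeys a scalar retarded equation, and we obtain the controller by cutting off its fundamental solution. Several tools are borrowed. The characteristic equation appears in \cite{BD}, and B\'ezout identities with distributed delays go back to \cite{MO,KKT}. The delay error is handled by small gain, as in \cite{KK,LPS}. Our nonlinear variables are suggested by the Lagrangian form of the ARZ model \cite{AKMR}, and the exact observation and steering arguments adapt the sidewise method of \cite{Li}.

Section \ref{sec-model} describes the model and Section \ref{sec-design} constructs the controller. Section \ref{sec-stab} states and proves the two theorems. Section \ref{sec-example} evaluates the design for a numerical example, and Section \ref{sec-concl} concludes.

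\textbf{Notation:} $\|\cdot\|_p$ is the norm of $L^p(0,L)$, and $\|\cdot\|_{i,\infty}$ that of $W^{i,\infty}(0,L)$. Signals are extended by zero to negative times unless stated otherwise. The symbol $*$ is convolution in time, $\delta_\tau$ is the Dirac mass at $\tau$, and a hat denotes the Laplace transform. Kernels are differentiated as distributions on $\mathbb R$. Constants $C$ may change from line to line, and do not depend on time, on the initial data or on the particular delay function.

\section{Model Description}\label{sec-model}

\subsection{ARZ model of mixed traffic}

The density $\breve\rho$ and the speed $\breve v$ on $[0,L]$ satisfy \cite{BD,QMK}
\begin{align}
&\breve\rho_t+(\breve\rho\breve v)_x=0,\label{m1}\\
&\breve v_t+(\breve v-\theta/\breve\rho)\breve v_x=\gamma(\theta g-\breve v),\qquad g=1/\breve\rho-l,\label{m2}\\
&(\breve\rho\breve v)(0,t)=q,\qquad \breve v_t(L,t)=\gamma(\theta g-\breve v)(L,t).\label{m3}
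\end{align}
Here $q>0$ is the inflow, $l>0$ is the vehicle length and $g$ is the gap between vehicles. The reciprocals of the mixed time constant and of the mixed time gap are
\begin{equation}\label{theta}
\gamma=\frac{\alpha}{\tau_{\rm acc}}+\frac{1-\alpha}{\tau_{\rm m}},\qquad
\theta=\frac1\gamma\left(\frac{\alpha}{\tau_{\rm acc}(\bar h_{\rm acc}+\psi)}+\frac{1-\alpha}{\tau_{\rm m}h_{\rm m}}\right).
\end{equation}
The share of ACC vehicles is $\alpha\in(0,1]$. The positive constants $\tau_{\rm acc},\tau_{\rm m}$ and $\bar h_{\rm acc},h_{\rm m}$ are the time constants and nominal time gaps of the two vehicle classes, and $\psi(x,t)$ is the time-gap correction delivered to the ACC vehicles.

Let $\bar\theta$ be the value of $\theta$ at $\psi=0$, and assume $\bar\theta>q$. The congested equilibrium and its wave speeds are
\[
\bar g=\frac{ql}{\bar\theta-q},\qquad \bar\rho=\frac1{\bar g+l},\qquad a=\bar v=\bar\theta\bar g,\qquad b=l\bar\theta .
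\]
Note that $\bar\theta/q=(a+b)/a$. We write $T=L/a+L/b$.

A command $u$ is delivered as $\psi(x,t)=u(x,t-\cD(x,t))$, where $\cD$ is a Borel function. The controller knows only a nominal value $D>0$, and we assume throughout that
\[
\Delta:=\sup_{x,t}|\cD(x,t)-D|\le D/2 .
\]
From time $0$ on, we send the same command $u(x,t)=-U(t)/c_6$ to all vehicles, where $c_6=\alpha\bar g/(\tau_{\rm acc}\bar h_{\rm acc}^2)$. Thus
\begin{equation}\label{psi}
\psi(x,t)=\vartheta(x,t)-U(t-\cD(x,t))/c_6 .
\end{equation}
The \emph{backlog} $\vartheta$ consists of the commands issued before time $0$. It may depend on $x$, is unknown to the controller, and vanishes for $t\ge D+\Delta$. The only measurement is
\[
X(t)=\breve v(L,t)-\bar v .
\]

By a solution of \eqref{m1}--\eqref{m3} we mean a pair with $\breve\rho>0$ and $0<\breve v<\theta/\breve\rho$, such that $\breve\rho,\breve v,\breve v_x$ are Lipschitz in $(x,t)$ on bounded time intervals and the equations hold almost everywhere. A state is \emph{compatible} if $(\breve\rho\breve v)(0)=q$ and $\breve v_x(L)=0$. The sizes of the state and of the data are
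\[
\cN(t)=\|\breve\rho(\cdot,t)-\bar\rho\|_{1,\infty}+\|\breve v(\cdot,t)-\bar v\|_{2,\infty},\qquad
\eta=\cN(0)+\sup_t\|\vartheta(\cdot,t)\|_{2,\infty}.
\]

\subsection{Gap variables}

Define
\[
G=g+\frac{g+l}{\gamma}\,\breve v_x,\qquad \lambda=\theta(g+l)-\breve v .
\]
In the variables $(g,G)$ the model is diagonal and contains no time derivative of $\theta$.

\begin{lemma}\label{lem-gap}
Let $\theta(\cdot,t)$ be bounded in $W^{2,\infty}$. In the above class of solutions, \eqref{m1}--\eqref{m3} is equivalent to
\begin{align}
g_t+\breve v g_x&=\gamma(G-g),\label{g1}\\
G_t-\lambda G_x&=(g+l)\theta_xG,\qquad G(L,t)=g(L,t),\label{g2}\\
g_t(0,t)&=\gamma\left[\left(\theta(0,t)/q-1\right)G(0,t)-l\right],\label{g3}\\
\breve v(x,t)&=q\,(g(0,t)+l)+\gamma\int_0^x\frac{G-g}{g+l}\,d\xi .\label{g4}
\end{align}
Moreover, there are $t_1,C>0$ with the following property. If the state at time $t_0$ is compatible, and $\cN(t_0)$ and $\|\psi(\cdot,t)\|_{2,\infty}$, $t_0\le t\le t_0+t_1$, are at most a sufficiently small number $\eta'$, then there is a unique solution on $[t_0,t_0+t_1]$, and it satisfies $\cN\le C\eta'$.
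\end{lemma}

The proof is in Appendix \ref{app-gap}. By \eqref{g4}, $\cN$ is equivalent near the equilibrium to $\|g-\bar g\|_{1,\infty}+\|G-\bar g\|_{1,\infty}$.

\subsection{Linearization}

Let $v=\breve v-\bar v$ and $w=\breve v-\bar\theta g$. Equation \eqref{m2} reads $\breve v_t+\breve v\breve v_x=\gamma(\theta G-\breve v)$. Combining it with \eqref{g1} gives the exact equations
\begin{equation}\label{exact}
\begin{gathered}
w_t+(a+v)w_x=-\gamma w+f,\qquad v_t-(b-w)v_x=-\gamma w+f,\\
aw(0,t)+bv(0,t)=0,\qquad \dot X=-\gamma w(L,t)+f(L,t),
\end{gathered}
\end{equation}
where
\begin{equation}\label{f}
f=\gamma(\theta-\bar\theta)G=-c_6\psi+O\big(\psi^2+|\psi||G-\bar g|\big).
\end{equation}
Both this system and its linearization have the form
\begin{equation}\label{lin}
\begin{aligned}
w_t+aw_x&=-\gamma w+U(t-D)+e_1, & aw(0,t)+bv(0,t)&=0,\\
v_t-bv_x&=-\gamma w+U(t-D)+e_2, & v(L,t)&=X(t),\\
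\dot X&=-\gamma w(L,t)+U(t-D)+e_3 .
\end{aligned}
\end{equation}
The \emph{linearized model} is \eqref{lin} with
\begin{equation}\label{elin}
e_1=e_2=-c_6\vartheta+U(t-\cD(x,t))-U(t-D),\qquad e_3=e_1(L,\cdot).
\end{equation}
Its solutions are defined along characteristics, for any data $w_0,v_0\in L^2(0,L)$ and $X(0)\in\mathbb R$ and any backlog for which $V_0$ below is finite. We put
\begin{align*}
V(t)&=\|w(\cdot,t)\|_2^2+\|v(\cdot,t)\|_2^2+X(t)^2+\int_t^{t+D}\big(\|\psi(\cdot,\tau)\|_2^2+\psi(L,\tau)^2\big)d\tau,\\
V_0&=\|w_0\|_2^2+\|v_0\|_2^2+X(0)^2+\int_0^{2D}\big(\|\vartheta(\cdot,\tau)\|_2^2+\vartheta(L,\tau)^2\big)d\tau .
\end{align*}

\begin{remark}\rm
For $\Delta=0$ the linearized model is the plant of \cite{QMK}, whose state is $z=\bar\rho^2\bar\theta^{-1}e^{\gamma x/a}w$. In that case $V_0=V(0)$, and $V$ is equivalent to the squared norm in \cite[Theorem 1]{QMK}.
\end{remark}

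\section{Output-Feedback Control Design}\label{sec-design}

\subsection{Transformation to a scalar delay equation}

Introduce the constants
\[
\nu=\frac{\gamma b}{a+b},\qquad \mu=\frac{\gamma b}{a}e^{-\gamma L/a},\qquad \kappa=\frac{\mu b}{a+b},\qquad c=\frac{\mu(a+b)}{b},
\]
and the kernels $E(t)=\nu e^{-\nu t}\one_{[0,T]}(t)$ and $\chi=\dot\delta_0-\dot E-\mu\delta_T$. Since $\nu T=\gamma L/a$, a direct computation gives
\begin{equation}\label{chi}
\hat\chi(s)=\frac{s^2-\kappa(s+\gamma)e^{-sT}}{s+\nu}.
\end{equation}

Fix $\varepsilon>0$. We generate the command from a signal $P\in H^1_{\rm loc}(\mathbb R)$ that vanishes for $t\le0$, and we correct the measurement accordingly:
\begin{equation}\label{UZ}
U=\dot P+\gamma P,\qquad Z(t)=X(t)-P(t-D)-X(0)\iota(t),\qquad \iota(t)=(1-t/\varepsilon)\one_{[0,\varepsilon]}(t).
\end{equation}
The start-up term $X(0)\iota$ makes $Z$ continuous at $t=0$.

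Write $P_D=P(\cdot-D)$. Subtracting $P_D$ from $w$, $v$ and $X$ removes $U$ from all three differential equations in \eqref{lin}. The input remains only in the inlet condition,
\begin{equation}\label{inlet}
a(w-P_D)(0,t)+b(v-P_D)(0,t)=-(a+b)P_D(t).
\end{equation}
Define $y(t)=-\frac ab(w-P_D)(0,t)$ for $t\ge0$. Extend $y$ to $[-L/a,0)$ by $w_0(x)=-\frac ba e^{-\gamma x/a}y(-x/a)$, and by zero before that. Let $w^\circ,v^\circ$ solve the cascade
\begin{align*}
w^\circ_t+aw^\circ_x&=-\gamma w^\circ+e_1, & w^\circ(0,t)&=0, & w^\circ(\cdot,0)&=0,\\
v^\circ_t-bv^\circ_x&=-\gamma w^\circ+e_2, & v^\circ(L,t)&=0, & v^\circ(\cdot,0)&=v_0 .
\end{align*}
Integration along characteristics yields
\begin{align}
w(x,t)&=P_D(t)+w^\circ(x,t)-\frac ba e^{-\gamma x/a}y\Big(t-\frac xa\Big),\label{repw}\\
v(x,t)&=P_D(t)+v^\circ(x,t)+(X-P_D)\Big(t-\frac{L-x}{b}\Big)
+\frac\gamma a\int_x^{\min\{L,x+bt\}}e^{-\gamma\xi/a}\,y\Big(t-\frac\xi a-\frac{\xi-x}{b}\Big)d\xi.\label{repv}
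\end{align}

\begin{lemma}\label{lem-dde}
The following identities hold on $\mathbb R$:
\begin{align}
y-E*y&=Z(\cdot-L/b)+\tfrac{a+b}{b}P_D+r_1,\qquad \dot Z=\mu\,y(\cdot-L/a)+r_2,\label{yZ}\\
\chi*Z&=c\,P(\cdot-D-L/a)+r,\qquad r=\mu\,r_1(\cdot-L/a)+r_2-E*r_2,\label{dde}
\end{align}
where
\[
r_1=v^\circ(0,\cdot)+X(0)\iota(\cdot-L/b)+r_0,\qquad r_2=e_3-\gamma w^\circ(L,\cdot)+\frac{X(0)}{\varepsilon}\one_{(0,\varepsilon)} .
\]
The function $r_0$ is supported in $[-L/a,L/b]$ and has $L^p$ norm at most $C\|w_0\|_p$. If $e_1,e_2,e_3$ vanish, then $r$ is supported in $[0,T+\varepsilon]$.
\end{lemma}

\begin{proof}
By \eqref{inlet}, $y=(v-P_D)(0,\cdot)+\frac{a+b}{b}P_D$ for $t\ge0$. Put $x=0$ in \eqref{repv} and substitute $\tau=\xi T/L$. For $t\ge L/b$ the integral term becomes $(E*y)(t)$. For $0\le t<L/b$ it differs from $(E*y)(t)$ by the part $\xi>bt$, which involves $y$ only at negative times. For $t<0$ the same is true of all of $y-E*y$. These terms define $r_0$ and prove the first identity.

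The second identity is the ODE in \eqref{lin}, combined with \eqref{repw} at $x=L$. Convolving it with $\delta_0-E$ and using the first gives \eqref{dde}.

If the $e_i$ vanish, then $w^\circ=0$, and $v^\circ=0$ for $t>L/b$. Hence $r_1$ is supported in $[-L/a,L/b+\varepsilon]$ and $r_2$ in $[0,\varepsilon]$, which gives the support of $r$.
\end{proof}

\subsection{Delay-compensated control}

Expanding $1/\hat\chi$ in a geometric series shows that the causal solution of $\chi*\Phi=\delta_0$ is
\begin{equation}\label{Phi}
\Phi(t)=\sum_{j\ge0}\Phi_j(t-jT)\one_{\{t\ge jT\}},\qquad
\hat\Phi_j(s)=\frac{\kappa^j(s+\nu)(s+\gamma)^j}{s^{2j+2}} .
\end{equation}
Each $\Phi_j$ is a polynomial with a zero of order $j$ at the origin, and $\Phi_0(t)=1+\nu t$.

Choose a smoothness index $k\in\{0,1,2\}$ and set
\begin{equation}\label{Dstar}
D_*=\max\{D,\;kT-L/a\},\qquad h=D_*+L/a,\qquad T_*=D_*+2T+2\varepsilon .
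\end{equation}
Let $\beta\in C^\infty(\mathbb R)$ equal $1$ on $(-\infty,h]$ and $0$ on $[h+\varepsilon,\infty)$. Define kernels $S$ and $Q$ by
\begin{equation}\label{SQ}
S=\beta\Phi,\qquad c\,Q(\cdot-D-L/a)=\chi*\big((1-\beta)\Phi\big).
\end{equation}

\begin{lemma}\label{lem-ker}
The kernels $S$ and $Q$ are bounded functions supported in $[0,h+\varepsilon]$ and $[D_*-D,\,D_*-D+T+\varepsilon]$, respectively. The derivatives $\dot S$ and $Q^{(i)}$, $i\le k+1$, are finite measures, and
\begin{equation}\label{bez}
\chi*S+c\,Q(\cdot-D-L/a)=\delta_0 .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{bez} restates $\chi*\Phi=\delta_0$. Since $\chi$ is supported in $[0,T]$, the shifted kernel $Q(\cdot-D-L/a)$ vanishes before $h$ by \eqref{SQ}, and after $h+\varepsilon+T$ by \eqref{bez}.

By \eqref{Phi}, $\Phi$ is piecewise polynomial and of class $C^k$ on $(kT,\infty)$. As $h\ge kT$, the function $(1-\beta)\Phi$ is piecewise smooth and of class $C^k$ on $\mathbb R$. Its derivatives up to order $k+2$ are therefore locally finite measures. The claim on $Q$ follows because $\chi$ is $\dot\delta_0$ plus a finite measure. The claim on $S$ is immediate.
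\end{proof}

Let $H=\dot S+\gamma S-\delta_0$ and $K=\dot Q+\gamma Q$. Since $S$ has a single jump, of size one at the origin, $H$ is a bounded function. The control law is \eqref{UZ} with
\begin{equation}\label{law}
P=-H*P-K*Z .
\end{equation}
It combines the measured speed and the controller's own past over windows of finite length. Equation \eqref{law} is a Volterra equation of the second kind, and $Z$ contains $P$ only with delay $D$. Hence it determines $P\in H^1_{\rm loc}$ causally from $X\in H^1_{\rm loc}$. Applying $d/dt+\gamma$ gives $U=-H*U-K*(\dot Z+\gamma Z)$, so $U\in H^k_{\rm loc}(\mathbb R)$. Since $\cD\ge D/2$, the closed loop is solved step by step on intervals of length $D/2$.

\begin{remark}\rm
By \eqref{bez}, the characteristic function of the loop \eqref{dde}, \eqref{law} is $s+\gamma$, so no unstable mode is cancelled. For $k=0$ the command may use $\dot X$. For $k\ge1$ this derivative can be moved onto the kernel. Because $\Phi$ gains one derivative in each round trip, smoothness costs no extra time once $D\ge kT-L/a$.
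\end{remark}

\section{Stability Analysis}\label{sec-stab}

We begin with the two main results. The first concerns the linear controller just constructed.

\begin{theorem}\label{th-main}
Let $D>0$, $\varepsilon>0$, $\Lambda>0$ and $k\in\{0,1,2\}$, and apply the controller \eqref{UZ}, \eqref{law}. There are constants $M,R>0$ such that the following hold for all $t\ge0$, with $j=\lfloor t/R\rfloor$ and $0^0=1$.
\begin{enumerate}
\item[(a)] For the linearized model with $\Delta=0$, we have $V(t)\le MV_0$, and $V(t)=0$ for $t\ge R$. If $\vartheta=0$, then $V(t)=0$ for $t\ge T_*$.
\item[(b)] Let $k\ge1$. For the linearized model and every Borel delay with $\Delta\le 1/(2M)$,
\[
V(t)\le M(M\Delta)^{2j}\,V_0 .
\]
\item[(c)] Assume one of the following: (i) $\Delta=0$; (ii) $k\ge1$ and $\cD$ does not depend on $x$; (iii) $k=2$ and $\sup_t\|\cD(\cdot,t)-D\|_{2,\infty}\le\Lambda$. If the initial state is compatible and $\Delta+\eta\le1/(2M)$, then the nonlinear closed loop has a unique global solution, and
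\[
\cN(t)+\|U\|_{L^\infty(t,\infty)}\le M\eta\,(M\Delta+M\eta)^j .
\]
If $\Delta=0$, the left-hand side is also at most $(M\eta)^{2^j}$.
\end{enumerate}
\end{theorem}

Part (a) gives $V(t)\le Me^{\omega R}e^{-\omega t}V(0)$ for every $\omega>0$. This is the estimate of \cite[Theorem 1]{QMK}, at every rate and without \eqref{old}. In (b) and (c) the delay may jump in time, so fast sample-and-hold transmission is covered.

For the second result, a \emph{causal controller} is any map $X\mapsto U\in L^2_{\rm loc}$ that sends $0$ to $0$ and for which $U|_{[0,t]}$ depends only on $X|_{[0,t]}$. It may be nonlinear and time-varying. It \emph{settles the linearized model in time} $T_s$ if every closed-loop state vanishes for $t\ge T_s$. It \emph{settles the nonlinear model in time} $T_s$ if, for all compatible initial states with small $\eta$, the closed-loop solution is global and equals the equilibrium for $t\ge T_s$, and if $\sup_t\cN(t)+\|U\|_{L^\infty}\to0$ as $\eta\to0$.

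\begin{theorem}\label{th-time}
Let $D>0$, $\Delta=0$ and $\vartheta=0$.
\begin{enumerate}
\item[(a)] If $T_s>D+2T$, each of the two models is settled in time $T_s$ by some causal controller. For the nonlinear model one can also achieve $\sup_t\cN(t)+\|U\|_{L^\infty}\le C\eta$.
\item[(b)] If $T_s<D+2T$, no causal controller settles either model in time $T_s$.
\end{enumerate}
\end{theorem}

The proofs have three parts. We first show that the linear closed loop forgets its data and forcing after a finite time. We then treat the delay error and the nonlinear terms as forcing, and recover the derivatives they consume from the gap variables. Finally we determine the minimal time.

\subsection{The linearized closed loop}

For $p\in\{2,\infty\}$ and $R>0$, let
\[
\mathcal E_p(t;R)=\big(\|w_0\|_p+\|v_0\|_p+|X(0)|\big)\one_{\{t<R\}}+\sum_{i=1}^2\|e_i\|_{L^p((0,L)\times(t-R,t))}+\|e_3\|_{L^p(t-R,t)} .
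\]

\begin{lemma}\label{lem-window}
There are $C,R>0$ such that the solution of \eqref{lin}, \eqref{UZ}, \eqref{law} satisfies, for $p\in\{2,\infty\}$ and $t\ge0$,
\begin{equation}\label{window}
\|w(\cdot,t)\|_p+\|v(\cdot,t)\|_p+|X(t)|+\|U\|_{W^{k,p}(t-2D,t)}\le C\,\mathcal E_p(t;R).
\end{equation}
If the $e_i$ vanish, then $w$, $v$, $X$ and $U(\cdot-D)$ vanish for $t\ge T_*$.
\end{lemma}

\begin{proof}
All supports are bounded on the left, so convolution is associative. Equation \eqref{law} says that $(d/dt+\gamma)(S*P+Q*Z)=0$, and hence $S*P+Q*Z=0$. Convolving \eqref{dde} with $S$ and with $Q$, and using \eqref{bez}, we obtain
\begin{equation}\label{closed}
Z=S*r,\qquad P=-Q*r,\qquad U=-K*r .
\end{equation}
Identity \eqref{bez} also gives $\dot S-\dot S*E-\delta_0=\mu S(\cdot-T)-cQ(\cdot-D-L/a)$. Inserting $\dot Z=\dot S*r$ into the second equation of \eqref{yZ} therefore yields
\begin{equation}\label{yclosed}
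y=\dot S*r_1+\Big(S(\cdot-L/b)-\frac c\mu\,Q(\cdot-D)\Big)*r_2 .
\end{equation}

The functions $w^\circ,v^\circ$ consist of a shift of $v_0$ and integrals of $e_1,e_2$ along characteristics that reach back at most a time $T$. By H\"older's inequality, their $L^p$ norms at time $t$ are at most $C\mathcal E_p(t;R)$ for a suitable $R$. The same holds for their traces at $x=0$ and $x=L$, and hence for $r_1,r_2,r$, on any window of fixed length ending at $t$.

By Lemma \ref{lem-ker}, the kernels in \eqref{closed} and \eqref{yclosed}, as well as $K^{(i)}$ for $i\le k$, are finite measures with compact support in $[0,\infty)$. After enlarging $R$, this bounds $y$ in $L^p$ and $U$ in $W^{k,p}$ on such windows. Since $S$ and $Q$ are bounded, it also bounds $Z$, $P$ and $X$ pointwise. Now \eqref{repw} and \eqref{repv} give \eqref{window}.

If the $e_i$ vanish, $r$ is supported in $[0,T+\varepsilon]$. By \eqref{closed} and Lemma \ref{lem-ker}, $P_D=0$ after $T_*$, and $Z=0$ after $h+T+2\varepsilon=T_*-L/b$. The second equation of \eqref{yZ} then gives $y=0$ after $T_*-T$. So every term of \eqref{repw} and \eqref{repv} vanishes for $t\ge T_*$.
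\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}(a) and (b)]
If $\Delta=0$, the forcing \eqref{elin} is $-c_6\vartheta$, which vanishes after time $D$. Thus (a) follows from Lemma \ref{lem-window}.

For (b), let $A(t)$ be the left-hand side of \eqref{window} with $p=2$. It is locally bounded, and we set $A=0$ for $t<0$. For every $x$,
\begin{equation}\label{jitter}
|U(t-\cD(x,t))-U(t-D)|\le\int_{t-D-\Delta}^{t-D+\Delta}|\dot U(\tau)|\,d\tau .
\end{equation}
Young's convolution inequality and \eqref{window} then give, for some $C_0$ and some $R\ge2D$,
\[
A(t)\le C_0\Big(V_0^{1/2}\one_{\{t<R\}}+\Delta\sup_{[t-R,t]}A\Big).
\]
Let $C_0\Delta\le1/2$. Taking suprema over bounded intervals shows that $A\le2C_0V_0^{1/2}$. The numbers $A_j=\sup_{t\ge jR}A(t)$ then satisfy $A_{j+1}\le C_0\Delta A_j$. Finally, the $H^1$ norm of $U$ controls its supremum, so
\[
V(t)^{1/2}\le C\sup_{\tau\ge t}A(\tau)+CV_0^{1/2}\one_{\{t<2D\}}.
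\]
This proves (b).
\end{proof}

\subsection{The nonlinear closed loop}

We use two standard estimates for $\varphi_t+\sigma\varphi_x=F$ on $[0,L]$. Suppose that $\sigma$ and $F$ are measurable in $t$ and uniformly Lipschitz in $x$, that $\sigma$ has a fixed sign, and that $0<\sigma_0\le|\sigma|\le\sigma_1$ and $|\sigma_x|\le1$. Let the initial value and the inflow value $\varphi_{\rm in}$ be Lipschitz and agree at the corner. Then there is a unique Lipschitz solution, and for $0\le t-t_0\le L/\sigma_0$,
\begin{align}
\|\varphi(\cdot,t)\|_\infty&\le\|\varphi(\cdot,t_0)\|_\infty+\sup|\varphi_{\rm in}|+(t-t_0)\sup|F|,\label{tr0}\\
\|\varphi_x(\cdot,t)\|_\infty&\le C\big(\|\varphi_x(\cdot,t_0)\|_\infty+\sup|\dot\varphi_{\rm in}|+\sup|F|+(t-t_0)\sup|F_x|\big).\label{tr1}
\end{align}
The suprema are essential suprema over the times in $[t_0,t]$. Indeed, along characteristics $\dot\varphi=F$ and $\frac{d}{dt}\varphi_x=-\sigma_x\varphi_x+F_x$, while $\sigma\varphi_x=F-\dot\varphi_{\rm in}$ at the inflow. For Lipschitz data one compares neighboring characteristics instead of differentiating. If $t-t_0=L/\sigma_0$, every characteristic comes from the inflow, and the terms at time $t_0$ can be dropped.

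\begin{proof}[Proof of Theorem \ref{th-main}(c)]
Let $\Psi(t)=\|\psi(\cdot,t)\|_{2,\infty}$ and
\[
A(t)=\cN(t)+\|U\|_{W^{k,\infty}(t-2D,t)}+\eta\one_{\{t<2D\}},
\]
with $A=0$ for $t<0$. In each of the cases (i)--(iii), \eqref{psi} and the chain rule give, for almost every $t$,
\begin{equation}\label{Psi}
\Psi(t)\le\eta\one_{\{t<2D\}}+C\|U\|_{W^{k,\infty}(t-2D,t-D/2)} .
\end{equation}
By \eqref{exact}, the pair $(w,v)$ solves \eqref{lin} with
\[
e_1=f-U(t-D)-vw_x,\qquad e_2=f-U(t-D)-wv_x,\qquad e_3=f(L,t)-U(t-D).
\]
While $\cN$ and $\Psi$ are small, \eqref{f} and \eqref{jitter} imply
\begin{equation}\label{enl}
|e_i|\le C\Big(\eta\one_{\{t<2D\}}+\Delta\|U\|_{W^{k,\infty}(t-2D,t-D/2)}+\cN(t)^2+\Psi(t)^2\Big).
\end{equation}
Lemma \ref{lem-window} applies on any interval of existence, since the $e_i$ can be extended by zero beyond it.

\emph{Step 1: a priori estimate.} Suppose that $A$ stays below a small fixed constant, so that \eqref{tr0} and \eqref{tr1} apply to the speeds $\breve v$ and $-\lambda$. Call a function of $t$ \emph{dominated} if, for some constants $C$ and $R$, it is bounded by
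\[
C\Big(\eta\one_{\{t<R\}}+\big(\Delta+\sup_{[t-R,t]}A\big)\sup_{[t-R,t]}A\Big).
\]
The supremum of a dominated function over a backward window of fixed length is again dominated. We proceed in four stages.
\begin{enumerate}
\item By \eqref{window} and \eqref{enl}, $\|w\|_\infty$, $\|v\|_\infty$ and $\|U\|_{W^{k,\infty}(t-2D,t)}$ are dominated. So are $\Psi$, by \eqref{Psi}, and $\|g-\bar g\|_\infty$, because $\bar\theta(g-\bar g)=v-w$.
\item The source in \eqref{g2} and its $x$-derivative are $O(\Psi)$. Hence \eqref{tr0} shows that $\|G-\bar g\|_\infty$ is dominated. By \eqref{g4} and \eqref{g3}, so are $\|v_x\|_\infty$ and $|g_t(0,t)|$.
\item We have $w_t+\breve vw_x=-\gamma w+f$, with $|f|+|f_x|\le C\Psi$ and $w(0,t)=(q-\bar\theta)(g(0,t)-\bar g)$. Applying \eqref{tr1} to $e^{\gamma(t-t_0)}w$ shows that $\|w_x\|_\infty$ is dominated. So is $\|g_x\|_\infty$, and then $\|g_t\|_\infty$ by \eqref{g1}.
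\item The inflow value of $G$ is $g(L,t)$, whose Lipschitz constant is now dominated. By \eqref{tr1}, $\|G_x\|_\infty$ is dominated.
\end{enumerate}
Therefore $A$ itself is dominated. That is, there are $C_0\ge1$ and $R$ with
\begin{equation}\label{rec}
A(t)\le C_0\Big(\eta\one_{\{t<R\}}+\big(\Delta+\sup_{[t-R,t]}A\big)\sup_{[t-R,t]}A\Big).
\end{equation}

\emph{Step 2: continuation.} Suppose that the solution exists on $[0,t_0]$ with $A\le2C_0\eta$, as it does for $t_0=0$. The delivered input is then already determined on $[0,t_0+D/2]$, and $\Psi\le C\eta$ there by \eqref{Psi}. Lemma \ref{lem-gap}, with $t_1\le D/2$, extends the solution uniquely to $t_0+t_1$ with $\cN\le C\eta$. By \eqref{enl} and \eqref{window}, $A\le C_2\eta$ on $[0,t_0+t_1]$, where $C_2$ does not depend on $t_0$. If $\eta$ is small and $(\Delta+C_2\eta)C_2\le1$, then \eqref{rec} restores $A\le2C_0\eta$ on this interval. By induction the solution is global.

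\emph{Step 3: decay.} The numbers $A_j=\sup_{t\ge jR}A(t)$ satisfy $A_0\le2C_0\eta$ and $A_{j+1}\le C_0(\Delta+A_j)A_j$. Hence
\[
A_j\le2C_0\eta\,(C_0\Delta+2C_0^2\eta)^j .
\]
If $\Delta=0$, they also satisfy $C_0A_j\le(2C_0^2\eta)^{2^j}$. A sufficiently large $M$ gives (c).
\end{proof}

\subsection{The minimal settling time}

For the nonlinear model we need exact steering by a uniform time gap. The next lemma is proved in Appendix \ref{app-steer}.

\begin{lemma}\label{lem-steer}
Let $\varepsilon>0$. For every compatible state with $\cN(0)$ sufficiently small, there is a delivered input $\psi(t)$, independent of $x$, such that $\psi$ and $\cN$ vanish for $t\ge T+3\varepsilon$ and $\sup_t\cN(t)+\|\psi\|_{L^\infty}\le C\cN(0)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-time}(a)]
For the linearized model, use Theorem \ref{th-main}(a) with $k=0$ and $2\varepsilon=T_s-D-2T$.

For the nonlinear model, let $5\varepsilon=T_s-D-2T$. Define $a'<a$ and $b'<b$ by $L/a'=L/a+\varepsilon$ and $L/b'=L/b+\varepsilon$, and let $t_o=T+2\varepsilon$. Set $U=0$ on $[0,t_o]$. For small $\eta$, finitely many applications of Lemma \ref{lem-gap} give a solution on $[0,t_o+D]$ with $\cN\le C\eta$. It satisfies \eqref{exact} with $f=0$, $a+v\ge a'$ and $b-w\ge b'$.

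We claim that $X|_{[0,t_o]}$ determines its state at time $t_o+D$. Two such solutions with the same measurement have the same values $v(L,t)=X$ and $w(L,t)=-\dot X/\gamma$ on $[0,t_o]$. Consider the triangle
\[
\Omega=\{(x,t):\ 0\le x\le L,\ \ (L-x)/b'\le t\le t_o-(L-x)/a'\}.
\]
From any point of $\Omega$, both characteristics, followed in the direction of increasing $x$, stay in $\Omega$ until they reach $x=L$. Let $d(x)$ be the largest difference between the two pairs $(w,v)$ on the section of $\Omega$ at $x$. Subtracting the equations and integrating along characteristics gives $d(x)\le C\int_x^Ld(\xi)\,d\xi$, so $d=0$. The triangle contains the whole segment $t=L/b'$, and forward uniqueness proves the claim.

At time $t_o$ the controller therefore knows the state at time $t_o+D$. It takes the input of Lemma \ref{lem-steer} for that state and broadcasts it $D$ time units in advance. The equilibrium is reached by time $t_o+D+T+3\varepsilon=T_s$, with the stated bound. For measurements that do not come from a small solution, set $U=0$.
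\end{proof}

\begin{proof}[Proof of Theorem \ref{th-time}(b)]
Suppose that a causal controller settles the nonlinear model in time $T_s<D+2T$. Choose $\varepsilon>0$ with
\[
4\varepsilon<D+2T-T_s,\qquad 3\varepsilon<\min\{L/a,L/b\}.
\]
Take $w_0=0$ and a nonzero $v_0\ge0$ in $C_c^\infty(L-b\varepsilon,L)$. This state is compatible. If $v_0$ is small, the uncontrolled solution exists on $[0,T+D]$. Moreover, for both the uncontrolled and the closed-loop solution, the transit times of the two families of characteristics are within $\varepsilon$ of $L/a$ and $L/b$.

\emph{The perturbation is not seen before time $T-2\varepsilon$.} Until time $L/b-\varepsilon$, the uncontrolled solution is $w=0$, $v=v_0(x+bt)$. Vehicles that enter before this time keep $w=0$, so $X=0$ on $[0,T-2\varepsilon]$. By causality and induction on intervals of length $D$, the controller issues $U=0$ on $[0,T-2\varepsilon]$. Thus the closed-loop solution is the uncontrolled one up to $t_2=T+D-2\varepsilon$.

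\emph{Signs at time $t_2$.} In \eqref{exact} with $f=0$, the negative part of $v$ is bounded by $\gamma$ times the time integral of $\sup_x\max\{w,0\}$. In turn, $\max\{w,0\}$ is bounded by $b/a$ times earlier negative parts of $v(0,\cdot)$. Gronwall's inequality gives $w\le0\le v$ up to time $t_2$.

Since $v$ does not decrease along its characteristics, $v(0,t)>0$ for some $t\le L/b+\varepsilon<t_2$. It then stays positive up to $t_2$. Indeed, at a first later zero, the arriving characteristic would just have crossed vehicles with $w<0$, which forces $v>0$.

As $\bar\theta(g-\bar g)=v-w$, we get $g\ge\bar g$ up to time $t_2$, and $g(0,t_2)>\bar g$. The values of $G$ at time $t_2$ are earlier outlet values of $g$, so $G(\cdot,t_2)\ge\bar g$.

\emph{The perturbation survives another round trip.} Follow the vehicle that enters at time $t_2$. It leaves at a time $t_3\ge t_2+L/a-\varepsilon$. In the region downstream of this vehicle, backward characteristics of both families end at the outlet or at time $t_2$. Since $\theta_x=0$, $G$ is constant along its characteristics, and $g$ relaxes toward $G$. Gronwall's inequality for the negative parts gives $g,G\ge\bar g$ in this region, whatever the command is. Hence
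\[
G(L,t_3)-\bar g=g(L,t_3)-\bar g\ge e^{-\gamma(t_3-t_2)}\big(g(0,t_2)-\bar g\big)>0 .
\]
This value of $G$ remains on the road at least until $t_3+L/b-\varepsilon\ge D+2T-4\varepsilon>T_s$, a contradiction.

For the linearized model, use $\tilde g=(v-w)/\bar\theta$ and $\tilde G=\tilde g+(\bar g+l)v_x/\gamma$ in place of $g-\bar g$ and $G-\bar g$. For the above data and smooth $U$ vanishing near $0$, they satisfy the linearization of \eqref{g1}--\eqref{g3}. There $U$ enters only through a time integral. By density, $\tilde g,\tilde G$ are continuous and satisfy the same equations along characteristics for every $U\in L^2_{\rm loc}$. The argument now applies with the constant speeds $a,b$, and needs no smallness.
\end{proof}

\section{Numerical Example}\label{sec-example}

We evaluate the design formulas for the values used in the kernel plots of \cite{QMK}: $L=100$ m, $a=3.1048$ m/s, $b=3.5981$ m/s and $\gamma/a=0.0287$ m$^{-1}$. No simulation is involved. We obtain $T=60.0$ s and, in s$^{-1}$, $\nu\approx0.048$, $\kappa\approx0.0031$ and $c\approx0.011$. Condition \eqref{old} allows only $D<14.9$ s. Table \ref{tab} lists the settling times of the linearized model for $\varepsilon=5$ s, exact delay and no backlog.

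\begin{table}[ht]
\centering
\caption{Settling times in seconds}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$D$ & Condition \eqref{old} & Infimum $D+2T$ & $T_*$ for $k=0$ & $T_*$ for $k=1$ & $T_*$ for $k=2$\\ \hline
4 & holds & 124 & 134 & 157.8 & 217.8\\
30 & fails & 150 & 160 & 160 & 217.8\\
120 & fails & 240 & 250 & 250 & 250\\ \hline
\end{tabular}
\end{table}

The kernel $Q$ contains the factor $1/c$, which is proportional to $e^{\gamma L/a}$. This exponential is about $18$ here, but about $3\times10^{12}$ for $L=1000$ m. The theorems hold for every $L$, yet on long roads the gains are very large, and the guaranteed delay tolerance and region of attraction are correspondingly small.

\section{Conclusion}\label{sec-concl}

One broadcast time gap and one outlet speed detector stabilize the mixed-traffic ARZ model under an input delay of any length. For a known constant delay and no backlog, the infimum of the settling times is $D+2T$, both for the linearized model and locally for the nonlinear one. Smoother versions of the explicit linear controller withstand small unknown variations of the delay in time and space. The nonlinear results are local, the lower bound is specific to this input and sensor, and robustness is proved only for the linear controller. It remains open whether the time $D+2T$ can be approached robustly when $D<L/b$.

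\appendices

\section{The Proof of Lemma \ref{lem-gap}}\label{app-gap}

\emph{Equivalence.} The definition of $G$ and the inlet condition are together equivalent to \eqref{g4}. Equation \eqref{m1} is $g_t+\breve vg_x=(g+l)\breve v_x$, which is \eqref{g1}. Equation \eqref{m2} says that
\[
\mathcal R:=\breve v_t+\breve v\breve v_x+\gamma(\breve v-\theta G)
\]
vanishes. Since $\breve v_x$ is Lipschitz, $\mathcal R$ is Lipschitz in $x$ for almost every $t$. Write $d/dt=\partial_t+\breve v\partial_x$. By \eqref{g1},
\[
(g+l)\,\partial_x(\breve v_t+\breve v\breve v_x)=\frac{d}{dt}\big((g+l)\breve v_x\big)=\gamma\frac{d}{dt}(G-g),\qquad (g+l)\breve v_x=\frac{dg}{dt}.
\]
Together with $\breve v(0,t)=q(g(0,t)+l)$, this gives
\begin{align*}
(g+l)\mathcal R_x&=\gamma\big(G_t-\lambda G_x-(g+l)\theta_xG\big),\\
\mathcal R(0,t)&=q\,g_t(0,t)-\gamma\big((\theta-q)G-ql\big)(0,t).
\end{align*}
Thus $\mathcal R=0$ is equivalent to the PDE in \eqref{g2} and to \eqref{g3}, taken together. Given \eqref{m2}, the outlet condition reads $\lambda\breve v_x(L,t)=0$. As $\lambda>0$, this is $G(L,t)=g(L,t)$.

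\emph{Existence and uniqueness.} After multiplying $\eta'$ by a constant, we may assume that it bounds the $W^{1,\infty}$ norms of $g-\bar g$ and $G-\bar g$ at time $t_0$, and also $\|\theta-\bar\theta\|_{2,\infty}$. Let $C_1\ge1$ and $t_1\le1/C_1$. Let $\mathcal B$ be the set of Lipschitz pairs $(g,G)$ on $[0,L]\times[t_0,t_0+t_1]$ that take the given initial values and whose first derivatives are bounded by $C_1\eta'$. This set is complete in the uniform norm, and its elements are within $2\eta'$ of $(\bar g,\bar g)$.

Insert an element of $\mathcal B$ into \eqref{g4}, into $\lambda$, and into the right-hand sides of the three differential equations \eqref{g1}--\eqref{g3}. Solve \eqref{g3} for the new inlet value, then \eqref{g1} for the new $g$, and then \eqref{g2} for the new $G$, with the new $g(L,t)$ as inflow.

The sources are $O(\eta')$ and their $x$-derivatives are $O(C_1\eta')$. If $C_1\eta'$ is small, \eqref{tr1} and the equations bound the first derivatives of the new pair by $C(1+C_1t_1)\eta'\le2C\eta'$, with $C$ independent of $C_1$. Choosing $C_1\ge2C$ makes $\mathcal B$ invariant.

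For two elements at uniform distance $d$, the speeds and sources differ by $O(d)$. Subtracting the equations and using \eqref{tr0}, first for $g$ and then for $G$, shows that the images differ by at most $Ct_1d$. For small $t_1$ the map is a contraction, and its fixed point is the required solution. The same difference estimate, applied on short intervals to any two solutions, gives uniqueness. \hfill$\square$

\section{The Proof of Lemma \ref{lem-steer}}\label{app-steer}

Let $\eta=\cN(0)$, $L/a'=L/a+\varepsilon$, $L/b'=L/b+\varepsilon$ and $T_1=T+3\varepsilon$. Let $\mathcal B$ be the set of Lipschitz pairs $(g,G)$ on $[0,L]\times[0,\infty)$ that equal $(\bar g,\bar g)$ for $t\ge T_1$ and are within $C_1\eta$ of this constant in the space-time $W^{1,\infty}$ norm. It is complete in the uniform norm.

For an element of $\mathcal B$, define $\breve v$ by \eqref{g4}. Define $\theta$ by solving \eqref{g3},
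\begin{equation}\label{steer}
\theta(t)=q+q\,\frac{l+g_t(0,t)/\gamma}{G(0,t)},
\end{equation}
and put $\lambda=\theta(g+l)-\breve v$. The quantities $\theta-\bar\theta$, $\breve v-a$, $\lambda-b$, $\breve v_x$ and $\lambda_x$ are all $O(C_1\eta)$. In particular $\breve v\ge a'$ and $\lambda\ge b'$ for small $\eta$. With these speeds frozen and $\theta_x=0$, construct a new pair $(g',G')$ as follows.
\begin{enumerate}
\item Solve the linear system \eqref{g1}, \eqref{g2} on $[0,T_1]$ with the given initial state, holding the inlet value of the gap at its initial value. Call the result $(g^\flat,G^\flat)$. Finitely many steps of the iteration in Appendix \ref{app-gap} show that it exists and is within $C\eta$ of the equilibrium in $W^{1,\infty}$.
\item Fix a smooth $\beta_1$ that equals $1$ up to $L/a'$ and $0$ from $L/a'+\varepsilon$ on. Put $\varrho=\bar g+\beta_1\,(g^\flat(L,\cdot)-\bar g)$.
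\item Solve $G'_t-\lambda G'_x=0$ with the given initial value and $G'(L,\cdot)=\varrho$. Then solve $g'_t+\breve vg'_x=\gamma(G'-g')$ \emph{backward} along the vehicle paths, from the outlet value $g'(L,\cdot)=\varrho$.
\end{enumerate}

We have $G'=G^\flat$ for $t\le L/a'$, and every vehicle present at time $0$ leaves by that time. Hence $g'=g^\flat$ along these paths, so $g'$ has the given initial value. Next, $G'=\bar g$ for $t\ge L/a'+\varepsilon+L/b'=T_1$. The value $g'(x,t)$ depends only on later values of $G'$ and $\varrho$, so $g'=\bar g$ for $t\ge T_1$ as well. Estimates \eqref{tr0} and \eqref{tr1}, with time reversed for $g'$, put $(g',G')$ within $C\eta$ of the equilibrium in $W^{1,\infty}$. Here $C$ is independent of $C_1$ as long as $C_1\eta$ is small. Taking $C_1\ge C$ makes $\mathcal B$ invariant.

Now take two elements $(g_1,G_1)$ and $(g_2,G_2)$ at uniform distance $d$. Then $\breve v_1-\breve v_2=O(d)$ and, by \eqref{steer},
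\[
\lambda_1-\lambda_2=O(d)+\frac{q\,(g_1(x,t)+l)}{\gamma\,G_1(0,t)}\,\partial_t(g_1-g_2)(0,t).
\]
The coefficient of the last derivative is uniformly Lipschitz in $(x,t)$. Integration by parts therefore shows that the integral of $\lambda_1-\lambda_2$ along any piece of a characteristic is $O(d)$. By Gronwall's inequality, corresponding characteristics of the two problems stay within $O(d)$ of each other. So do their end points on the boundary, because the speeds are bounded away from zero.

All transported data have Lipschitz constants $O(\eta)$. Let $d_g(t)$ and $d_G(t)$ be the uniform distances up to time $t$ between the two functions $g^\flat$ and between the two functions $G^\flat$. Then
\[
d_G(t)\le d_g(t)+C\eta d,\qquad d_g(t)\le C\eta d+\gamma\int_0^td_G(\tau)\,d\tau ,
\]
so both are $O(\eta d)$. The same bound follows in turn for $\varrho$, $G'$ and $g'$. For small $\eta$ the map is a contraction.

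Its fixed point satisfies \eqref{g1}--\eqref{g4} with the given initial state and the spatially uniform function \eqref{steer}. This function obeys $|\theta-\bar\theta|\le C\eta$ and equals $\bar\theta$ after $T_1$. Since $\alpha>0$, relation \eqref{theta} can be inverted near $\bar\theta$, which yields $\psi(t)$. By Lemma \ref{lem-gap}, the fixed point is the unique solution of the model with this input. \hfill$\square$

\end{document}
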